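# Age of Information for Gaussian Updates with Distortion: The Exact Region and the Age Cost of Approaching Shannon's Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a provider that observes many independent copies of a stationary Gaussian process. It describes them causally to a receiver at rate $R$, using variable-length messages and shared randomness. The receiver allows a mean squared error $f(a)$ on samples of age $a$, for all ages at once. For every spectrum with an integrable logarithm, we characterize the achievable functions $f$, and show that each is achieved by a single minimum-phase filter. We then find the age cost of approaching Shannon's distortion $D^*$ when the spectrum is positive, twice continuously differentiable, and crosses the reverse water-filling level transversally. The least average age at distortion $D^*+\epsilon$ is $b^{-1}\log(1/\epsilon)+c+o(1)$, with explicit $b$ and $c$. Here, average age is the normalized area under the distortion curve, which is the usual average age for in-order packet updates. Under the same conditions, a stream that eventually reaches $D^*+\epsilon$ gives asymptotically no error reduction on the latest $\alpha_0\log(1/\epsilon)$ samples, and we find the exact limiting shape of the best distortion curve. For Gauss–Markov sources, we also solve the trade-off between real-time and eventual distortion at every rate.

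## I. Introduction

Monitoring and control applications need information that is both recent and accurate. Age of information measures the first of these requirements [1], [2]. Bastopcu and Ulukus [3] brought the two together in a model where an update improves while it is being processed, and also grows older. They postulate a distortion function of the processing time, such as a decaying exponential. They then minimize the average age under constant and age-dependent distortion constraints.

That work leaves open where the distortion function comes from, and what the best trade-off is when the provider is free to choose the content of its updates. We answer these questions for Gaussian sources and a rate-limited link. The provider may skip samples, delay them, describe them jointly, or refine them later. The receiver specifies an allowable distortion $f(a)$ for samples that are $a$ slots old. In [3], the argument of $f$ is the receiver's age when it requests an update. Here, it is the age of the sample being estimated.

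For example, one sensor feed may drive a live display and also fill an archive. The display needs a small $f(0)$, and the archive needs a small $f(\infty)$. One might expect a good stream to start with a rough estimate and refine it toward Shannon's distortion-rate value $D^*$. We show that this is impossible at the rates where Shannon's solution discards a frequency band.

In this paper, we obtain the following results.

1. We determine all achievable $f$ at every rate, for any spectrum with an integrable logarithm (Theorem 1). Achievability uses many sensors. The converse holds for any number.
2. For a positive $C^2$ spectrum that crosses the water level transversally, we find the minimum average age at distortion $D^*+\epsilon$ up to $o(1)$ (Theorem 2). Equivalently, the least excess distortion at average age $\Delta$ is asymptotic to a constant times $e^{-b\Delta}$. Thus, an exponential law like the one assumed in [3] emerges, and both of its constants are determined by the spectrum and the rate.
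3. Under the same conditions, we find the best distortion at age $\alpha\log(1/\epsilon)$ among streams that eventually reach $D^*+\epsilon$, as $\epsilon\to0$ (Theorem 3). It equals the source variance until an explicit threshold $\alpha_0>0$. After that, frequencies become known one by one, in an explicit order.
4. For Gauss–Markov sources, we find the least rate for any pair of real-time and eventual distortions (Theorem 4).

### A. Related Work

Within the age literature, [4] studies age-dependent distortion requirements under an energy constraint, and [5] studies the age of losslessly coded streams. Reference [6] tracks an autoregressive process by successive updates. In [7], the age of scalar-quantized samples is shown to be asymptotically linear in the logarithm of the distortion as the distortion goes to zero. That logarithm comes from growing packet lengths. Ours appears at a fixed rate per sample and a positive limiting distortion, and has a different cause.

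The closest results are in source coding, where they concern one delay at a time. Infinite delay gives reverse water-filling [8]. Gorbunov and Pinsker solved the zero-delay Gauss–Markov case [9] and studied fixed delay at small distortion [10]. Convex programs for zero delay are given in [11] and [12]. Ma and Ishwar [13] characterize delayed sequential coding of finitely many frames. They show that, for Gauss–Markov sources, a finite delay matches joint coding in a region of small distortions, and [14] extends this to other Markov sources. We impose constraints at all delays on one stream, which is an analogue in time of successive refinement [15]. Our asymptotic results concern low rates, where reverse water-filling discards a band. Reference [16] studies estimation error as a function of lookahead for a fixed Gaussian channel, whereas we optimize the encoder.

We use several known ideas. The filtered Gaussian test channel with prediction follows [17] and [11]. Lemma 1 is a vector form of Robinson's energy-delay property of minimum-phase filters [18]. The fact that stop-band attenuation causes pass-band delay goes back to Bode [19]. Our converse results show that no code, including nonlinear and time-varying codes, avoids this delay.

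## II. System Model and Problem Formulation

Let $X_t\in\mathbb R^n$, $t\in\mathbb Z$, be the readings of $n$ sensors. The coordinates are independent copies of a zero-mean stationary Gaussian process with spectral density $S$ and variance $\sigma^2=\int S$. We assume that $\log S$ is integrable. All integrals over frequency use the measure $dx/2\pi$ on the circle, and logarithms are natural. We write $z=e^{ix}$, $\|g\|$ for the $L^2$ norm, $g_k$ for the Fourier coefficients of $g$, and
$$\Pi_a g=\sum_{k\le a}g_kz^k .$$

We use standard facts about the Hardy space $H^2$ [20]. If $Q\ge0$ and $\log Q$ are integrable, there is a unique outer (minimum-phase) function $G\in H^2$ with $|G|^2=Q$ and $G(0)>0$. It satisfies
$$\log|G(re^{ix})|^2=(p_r*\log Q)(x),\qquad p_r(x)=\frac{1-r^2}{|1-re^{ix}|^2}. \tag{1}$$
Its coefficients are real if $Q$ is even. Conversely, every nonzero function in $H^2$ has an integrable log-modulus. Let $F$ be the outer function with $|F|^2=S$. Then $X_t=\sum_{j\ge0}F_jW_{t-j}$, where the $W_t$ are i.i.d. standard Gaussian vectors that generate the same past as $X_t$.

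The provider and the receiver share randomness $\Xi$ that is independent of the source. In slot $t\geq1$, the provider sends a message $M_t$, which is a function of $\Xi$ and $(X_s)_{s\le t}$. The message belongs to a binary prefix-free code that may depend on $\Xi$ and on earlier messages. The rate is the upper limit of the time-averaged expected length, in nats per sensor. With $\mathcal F_t=\sigma(\Xi,M_1,\dots,M_t)$, the distortion at age $a\ge0$ is
$$D(a)=\limsup_{T\to\infty}\frac1{nT}\sum_{s=1}^T\mathbb E\big|X_s-\mathbb E[X_s\mid\mathcal F_{s+a}]\big|^2 .$$

We call $f$ *achievable at rate $R$* if, for every $\delta>0$, there are an $n$ and a code with rate at most $R+\delta$ and $D(a)\le f(a)+\delta$ for all $a\ge0$.

For a constant allowable distortion $\beta<\sigma^2$, we define the average age and its minimum as
$$\Delta_\beta(f)=\sum_{a\ge0}\frac{(f(a)-\beta)^+}{\sigma^2-\beta},\qquad \Delta^*(R,\beta)=\inf_{f\text{ achievable at rate }R}\Delta_\beta(f). \tag{2}$$
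This extends the usual average age. Consider a periodic packet policy under which, at time $t$, the receiver holds all samples up to time $u(t)$ at distortion $\beta$, and estimates later samples by zero. Then $(f(a)-\beta)/(\sigma^2-\beta)$ is the fraction of slots with $t-u(t)>a$. Hence, $\Delta_\beta(f)$ is the time average of $t-u(t)$. Definition (2) also gives credit for partial information.

In the following section, we characterize the achievable functions $f$.

## III. The Age–Distortion Region

Let $q$ be an even measurable function on the circle with values in $[0,1]$. Let $B_q$ be the outer function with $|B_q|^2=q$, and set $B_q=0$ if $\log q$ is not integrable. Define
$$\mathcal R(q)=-\frac12\int\log(1-q),\qquad D_q(a)=\sigma^2-\|\Pi_a(B_q\bar F)\|^2. \tag{3}$$
If $B_q\ne0$, then $D_q(a)$ decreases to $D_q(\infty)=\int S(1-q)$.

**Theorem 1.** *A function $f$ is achievable at rate $R$ if and only if there is a $q$ with $\mathcal R(q)\le R$ and $D_q(a)\le f(a)$ for all $a\ge0$.*

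We first show that one scalar minimum-phase filter dominates any bank of causal filters at every age.

**Lemma 1.** *Let $\mathbf B$ be a finite vector of $H^2$ functions with $|\mathbf B|^2\le q$ almost everywhere. Then $\|\Pi_a(\mathbf Bg)\|\le\|\Pi_a(B_qg)\|$ for all $g\in L^2$ and $a\in\mathbb Z$. In particular, $D_q(a)$ is nonincreasing in $q$.*

**Proof:** We may assume $\mathbf B\ne0$, so that $\log q$ is integrable. Since $B_q$ is outer, $\mathbf U=\mathbf B/B_q$ has entries in $H^\infty$ by Smirnov's theorem, and $|\mathbf U|\le1$. Multiplication by $\mathbf U$ cannot lower frequencies. Thus, $\Pi_a(\mathbf Bg)=\Pi_a(\mathbf U\,\Pi_a(B_qg))$, whose norm is at most $\|\Pi_a(B_qg)\|$. ∎

**Proof of Theorem 1:** *Converse.* Fix a code and a horizon $T$, and let $\mathcal F_0=\sigma(\Xi)$. For sensor $i$ and $1\le t,u\le T$, put
$$d_{t,i}(u)=\mathbb E[W_{u,i}\mid\mathcal F_t]-\mathbb E[W_{u,i}\mid\mathcal F_{t-1}].$$
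By causality, $d_{t,i}(u)=0$ for $u>t$. Define
$$B_{t,i}(z)=\sum_{j=0}^{t-1}d_{t,i}(t-j)z^j,\qquad q_T(x)=\frac1{nT}\sum_{t,i}\mathbb E|B_{t,i}(e^{ix})|^2 .$$
The collection $\mathbf B=(nT)^{-1/2}(B_{t,i})_{t,i}$ is a polynomial with coefficients in a Hilbert space. These coefficients span a finite-dimensional subspace, and $|\mathbf B|^2=q_T$. Thus, Lemma 1 applies to it.

Let $\Sigma$ be the error covariance matrix of $(W_{u,i})_{u=1}^T$ given $\mathcal F_T$, averaged over $i$. Let $e_x=T^{-1/2}(e^{iux})_{u=1}^T$. Orthogonality of martingale increments gives $1-q_T(x)=e_x^*\Sigma e_x$. In particular, $q_T$ is even and takes values in $[0,1]$.

We use the Gaussian maximum entropy bound, the concavity of $\log\det$, and Hadamard's inequality in the orthonormal basis $(e_{x+2\pi k/T})_k$. They give
$$I(W_1^T;\mathcal F_T)\ge-\frac n2\log\det\Sigma\ge-\frac n2\sum_{k=0}^{T-1}\log\big(1-q_T(x+2\pi k/T)\big).$$
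Averaging over $x$ gives $I(W_1^T;\mathcal F_T)\ge nT\,\mathcal R(q_T)$. The left side is at most the expected total message length. Hence, $\limsup_T\mathcal R(q_T)$ is at most the rate of the code.

Next, let $X'_s=\sum_{u=1}^sF_{s-u}W_u$. For $s+a\le T$,
$$\mathbb E[X'_{s,i}\mid\mathcal F_{s+a}]=\sum_{t=1}^{s+a}(B_{t,i}\bar F)_{t-s},$$
and the summands are orthogonal. Therefore,
$$\frac1{nT}\sum_{s=1}^{T-a}\mathbb E\big|\mathbb E[X'_s\mid\mathcal F_{s+a}]\big|^2\le\|\Pi_a(\mathbf B\bar F)\|^2\le\sigma^2-D_{q_T}(a).$$
Since $\mathbb E|X_s-X_s'|^2\to0$, we obtain $\limsup_TD_{q_T}(a)\le D(a)$ for each $a$.

If $f$ is achievable, we can therefore choose $q^{(j)}$ with $\mathcal R(q^{(j)})\le R+1/j$ and $D_{q^{(j)}}(a)\le f(a)+1/j$ for $a\le j$. Along a subsequence, $B_{q^{(j)}}$ converges weakly in $H^2$ to some $B$ with real coefficients and $|B|\le1$. Each coefficient of $B_{q^{(j)}}\bar F$ converges. As in Lemma 1, $\|\Pi_{-l}(B_{q^{(j)}}\bar F)\|\le\|\Pi_{-l}\bar F\|$, which tends to zero as $l\to\infty$. Hence, $\sigma^2-\|\Pi_a(B\bar F)\|^2\le f(a)$ for all $a$.

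The functional $B\mapsto\mathcal R(|B|^2)$ is convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous. Thus, $q=|B|^2$ has $\mathcal R(q)\le R$, and Lemma 1 gives $D_q\le f$.

*Achievability.* If $B_q=0$, the provider sends nothing. Otherwise, consider for each sensor the process
$$V_t=\sum_{j\ge0}(B_q)_jW_{t-j}+Z_t,$$
where $Z$ is an independent stationary Gaussian process with spectrum $1-q$. Then $V$ is white with unit variance, and $\mathbb E[X_sV_t]=(B_q\bar F)_{t-s}$. The error in estimating $X_s$ from $V_1,\dots,V_{s+a}$ is therefore $\sigma^2-\sum_{k=1-s}^a(B_q\bar F)_k^2$. This tends to $D_q(a)$ as $s\to\infty$.

Given $W$ and $V_1^{t-1}$, the variable $V_t$ is Gaussian. Its mean $Y_t$ depends only on $(W_s)_{s\le t}$ and $V_1^{t-1}$. Its variance is $s_t^2=\operatorname{Var}(Z_t\mid Z_1^{t-1})$, which is at least $e^{-2\mathcal R(q)}$ by the Szegő–Kolmogorov formula. Thus, $I(Y_t;V_t)=-\log s_t\le R$ per sensor.

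We now use the one-shot channel simulation theorem of Li and El Gamal [21, Sec. III]. With shared randomness, a channel whose input and output have mutual information $I$ bits can be simulated exactly by a prefix-free message of expected length at most $I+\log_2(I+1)+5$ bits. We apply this to the $n$-vectors $(Y_t,V_t)$, with fresh shared randomness in each slot. By induction on $t$, both parties obtain $V_1^t$ with the prescribed joint law with $W$. The rate is at most $R+O(n^{-1}\log n)$. ∎

We remark that all results of this paper also hold for a single sensor on an additive white Gaussian noise channel with noiseless feedback and capacity $R$. The converse used only causality and a bound on $I(W_1^T;\mathcal F_T)$. For achievability, sending $Y_t/s_t$ through unit-variance noise produces $V_t/s_t$, and uses power at most $e^{2R}-1$.

In the following section, we use Theorem 1 to minimize the average age.

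## IV. Constant Allowable Distortion

From now on, $S$ is positive and $C^2$, and $R>0$. The water level $\theta$ and Shannon's distortion $D^*$ are given by
$$R=\frac12\int\log^+\frac S\theta,\qquad D^*=\int\min(S,\theta).$$
Let $Q^*=(S-\theta)^+$ and $q^*=Q^*/S$, so that $\mathcal R(q^*)=R$ and $\int Q^*=\sigma^2-D^*$. We call $P=\{S>\theta\}$ the pass band and $E=\{S<\theta\}$ the stop band. The stop band is nonempty exactly when $R<R_c$, where $R_c=\frac12\int\log(S/\min S)$. Our asymptotic results use the following condition.

**(T)** *We have $0<R<R_c$, and $S'\ne0$ wherever $S=\theta$.*

By Sard's theorem, (T) holds for almost every $R\in(0,R_c)$. Under (T), $P$ and $E$ are finite unions of arcs, whose endpoints we call edges. Put $K(x,y)=|e^{ix}-e^{iy}|^{-2}$ and $\psi(u,u')=(u-u')\log(u/u')$. For $x\in P$ and $y\in E$, define
$$\tau(x)=\int_EK(x,\cdot),\qquad h(y)=\int_PK(\cdot,y)\,Q^*,\qquad \Lambda=\int_PQ^*\tau=\int_Eh,$$
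$$w(y)=\frac{\theta}{S(y)}-1,\qquad v^*(y)=\frac{h(y)}{\Lambda\,w(y)} .$$
Finally, with $\gamma(x)=\frac{d}{dx}\arg F(e^{ix})$, let
$$C_1=\frac12\iint_{P\times P}K\,\psi\big(Q^*(x),Q^*(y)\big)+\iint_{P\times E}K\,Q^*(x)\log\frac{Q^*(x)}{v^*(y)},\qquad C_2=2\int Q^*\gamma .$$

Let $d$ denote the distance to the nearest edge. Condition (T) gives
$$Q^*\asymp d,\quad \tau=O(1/d)\ \text{ on }P;\qquad w\asymp d,\quad 0<\inf h\le h=O(1+|\log d|)\ \text{ on }E. \tag{4}$$
These estimates, together with $\psi(u,u')\le(u-u')^2/\sqrt{uu'}$, show that all the integrals above converge absolutely.

**Theorem 2.** *Let $S$ be positive and $C^2$, and let $R>0$.*

*(a) If $R>R_c$, then $\Delta^*(R,D^*)<\infty$.*

*(b) If $R<R_c$, then every $f$ achievable at rate $R$ has $\inf_af(a)>D^*$.*

*(c) Under (T), as $\epsilon\to0$,*
$$\Delta^*(R,D^*+\epsilon)=\frac{\Lambda\log(1/\epsilon)+C_1-C_2}{\sigma^2-D^*}+o(1). \tag{5}$$

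Inverting (5), the least distortion at average age $\Delta\to\infty$ is
$$D^*+(1+o(1))\,e^{(C_1-C_2)/\Lambda}\,e^{-b\Delta},\qquad b=\frac{\sigma^2-D^*}{\Lambda}.$$

We prove the theorem through four lemmas. We write $\ell=\log(1/\epsilon)$. We call $q$ *$\epsilon$-good* if $\mathcal R(q)\le R$ and $D_q(\infty)\le D^*+\epsilon<\sigma^2$. With any $q$, we associate
$$Q=Sq,\qquad G=B_qF,\qquad \Phi=B_q\bar F=UG,\qquad\text{where } U=\bar F/F .$$
When $B_q\ne0$, $G$ is outer and $|G|^2=Q$. Since $\log S\in C^2$, we have $U''\in L^2$, and hence $\sum_l|l||U_l|<\infty$.

In the following lemma, we show that a good $q$ is close to $q^*$.

**Lemma 2.** *If $q$ is $\epsilon$-good, then*
$$\int_EwQ+\frac\theta2\|q-q^*\|^2\le D_q(\infty)-D^*\le\epsilon .$$

**Proof:** At each frequency, let $\Psi(q)=-\theta\log(1-q)-Sq$. We have $\Psi''\ge\theta$ and $\Psi'(q^*)=(\theta-S)^+$. Hence, $\Psi(q)-\Psi(q^*)\ge(\theta-S)^+q+\frac\theta2(q-q^*)^2$. We integrate this and use
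$$\int\big(\Psi(q)-\Psi(q^*)\big)=2\theta\big(\mathcal R(q)-R\big)+D_q(\infty)-D^*. \tag{6}$$
∎

For $N>1$, let $r^2=1-1/N$, and define
$$\nu(k)=\sum_{0\le a<k}r^{2a},\qquad \mathcal A_N(g)=\sum_k\nu(k)|g_k|^2 .$$
As $N\to\infty$, this increases to $\mathcal A_\infty(g)=\sum_{k>0}k|g_k|^2$. From (3) and (1),
$$\mathcal A_N(\Phi)=\sum_{a\ge0}r^{2a}\big(D_q(a)-D_q(\infty)\big),\qquad \mathcal A_N(G)=N\int\big(Q-e^{p_r*\log Q}\big). \tag{7}$$
The first quantity is a discounted age. The next lemma relates it to the second.

**Lemma 3.** *We have $\mathcal A_N(\Phi)-\mathcal A_N(G)=O(1)$, uniformly in $N$ and $q$. Assume (T), let $q=q_\epsilon$ be $\epsilon$-good, and let $N=N_\epsilon\to\infty$ with $\mathcal A_N(\Phi)=o(N)$. Then $\mathcal A_N(\Phi)=\mathcal A_N(G)-C_2+o(1)$.*

**Proof:** Let $\mathsf M$ multiply the $k$th Fourier coefficient by $\nu(k)$. Since $|U|=1$,
$$\mathcal A_N(\Phi)-\mathcal A_N(G)=\langle(\mathsf MU-U\mathsf M)G,\,UG\rangle,$$
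$$(\mathsf MU-U\mathsf M)G=\sum_lU_lz^l\sum_{k\ge0}\big(\nu(k+l)-\nu(k)\big)G_kz^k .$$
The first claim follows from $|\nu(k+l)-\nu(k)|\le|l|$, $\sum|l||U_l|<\infty$ and $\|G\|\le\sigma$.

For the second claim, fix $l$. We show that
$$\sum_{k\ge0}\big|\nu(k+l)-\nu(k)-l\big|^2G_k^2\to0. \tag{8}$$
By Lemma 2, $\int_E|G|^2\to0$. Every weak limit point of $G$ in $H^2$ therefore vanishes on $E$, and so is zero. Thus, $G_k\to0$ for each fixed $k$, which handles the terms with $k<|l|$. For $k\ge|l|$,
$$\big|\nu(k+l)-\nu(k)-l\big|^2\le l^2\big(1-r^{2(k+|l|)}\big)\le l^2\,\frac{\nu(k)+|l|}N .$$
These terms contribute at most $l^2(\mathcal A_N(G)+|l|\sigma^2)/N$, which is $o(1)$ by the first claim. This proves (8).

By dominated convergence in $l$, $(\mathsf MU-U\mathsf M)G-\big(\sum_l lU_lz^l\big)G\to0$ in $L^2$. Since $U=e^{-2i\arg F}$, we have $\sum_llU_lz^l=-2\gamma U$. The difference is therefore $-2\int\gamma Q+o(1)$, which tends to $-C_2$ by Lemma 2. ∎

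The following lemma is the main step of the converse.

**Lemma 4.** *Assume (T), let $q=q_\epsilon$ be $\epsilon$-good, and let $N=\epsilon^{-1/2}$. Then $\mathcal A_N(G)\ge\Lambda\ell+C_1-o(1)$.*

**Proof:** We call an error *negligible* if it is at most a positive power of $\epsilon$ times a power of $\ell$. By Lemma 2, $\|Q-Q^*\|_1$ is negligible. So is $\|p_r*Q-Q^*\|_1$, because $Q^*$ is Lipschitz.

Let $\eta=\ell^{-2}$, and let $P_\eta$ and $E_\eta$ be the parts of $P$ and $E$ where $d\ge\eta$. Define the symmetric set
$$\Omega=\{(x,y)\in P_\eta^2:|x-y|\ge\eta\}\cup(P_\eta\times E_\eta)\cup(E_\eta\times P_\eta).$$
Let $J=Q^*$ on $P$ and $J=\epsilon v^*$ on $E$. Put $g(x,y)=\log(J(x)/J(y))$ on $\Omega$, and $g=0$ elsewhere. By (4), $Q^*$ on $P_\eta$, $v^*$ on $E_\eta$, and their reciprocals are bounded by powers of $\ell$. In particular, $g=O(\ell)$.

The symmetric kernel
$$K_N(x,y)=Np_r(x-y)=\frac{1}{(1-r)^2+r/K(x,y)}$$
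satisfies $K_N\le K/r$. On $\Omega$, we have $K=O(\ell^4)$ and $K_N=K(1+O(1/N))$. Define
$$\xi(x)=\int K_N(x,\cdot)\,g(x,\cdot),\qquad \zeta(x)=\int K_N(x,\cdot)\big(e^{g(x,\cdot)}-1\big)Q .$$
Then $\xi=O(\ell^5)$. Jensen's inequality, applied to $e^{g(x,\cdot)}Q$ under the probability density $p_r(x-\cdot)$, gives
$$e^{p_r*\log Q}\le e^{-\xi/N}\big(p_r*Q+\zeta/N\big).$$
Since $\int Q=\int p_r*Q$, (7) yields
$$\mathcal A_N(G)\ge\int N\big(1-e^{-\xi/N}\big)\,p_r*Q-\int e^{-\xi/N}\zeta. \tag{9}$$

The factor $e^g$ is bounded by a power of $\ell$ except on $P_\eta\times E_\eta$. There, Lemma 2 gives
$$\iint_{P_\eta\times E_\eta}K_Ne^gQ(y)\le\frac1r\int_E\frac{hQ}{\epsilon v^*}=\frac\Lambda{r\epsilon}\int_EwQ\le\frac\Lambda r. \tag{10}$$
Hence, $\int|\zeta|$ is bounded by a power of $\ell$. Up to a negligible error, the right side of (9) is thus $\int\xi Q^*-\int\zeta$.

We split $\int\zeta$ over the three parts of $\Omega$. When $y\in P_\eta$, replacing $Q(y)$ by $Q^*(y)$ causes a negligible error.

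- On the part inside $P_\eta^2$, the integrand becomes $K_N\,(Q^*(x)-Q^*(y))$. This integrates to zero by symmetry.
- The part $P_\eta\times E_\eta$ contributes at most $\Lambda+o(1)$, by (10).
- On $E_\eta\times P_\eta$, the factor $e^g$ is negligible. This part contributes $-\Lambda+o(1)$.

Thus, $\int\zeta\le o(1)$.

Finally, we replace $K_N$ by $K$ and symmetrize on $P^2$. Up to a negligible error,
$$\int\xi Q^*=\frac12\iint_{\Omega\cap P^2}K\,\psi\big(Q^*(x),Q^*(y)\big)+\iint_{P_\eta\times E_\eta}K\,Q^*(x)\Big(\ell+\log\frac{Q^*(x)}{v^*(y)}\Big).$$
By (4), $\iint_{P_\eta\times E_\eta}KQ^*(x)=\Lambda-O(\eta\log(1/\eta))=\Lambda-o(1/\ell)$. The remaining terms converge to $C_1$ by dominated convergence. ∎

Next, we construct a matching filter. It leaks a small amount of power into the stop band, with spectral shape close to $v^*$.

**Lemma 5.** *Assume (T) and fix $\delta>0$. There is a positive, even, Lipschitz function $v$, and there are numbers $s=1-O(\epsilon)$, such that $q=s(Q^*+\epsilon v)/S$ is $\epsilon$-good for small $\epsilon$ and $\mathcal A_\infty(G)\le\Lambda\ell+C_1+\delta+o(1)$.*

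**Proof:** For a large constant $\kappa$, let $v=\min(v^*,\kappa)$ on $E$ and $v=\kappa$ elsewhere. By (4), $v^*\to\infty$ at the edges. Hence, $v$ is Lipschitz, bounded away from zero, and satisfies $\int_Ewv<\int_Ewv^*=1$.

Let $\tilde Q=Q^*+\epsilon v$. Since $\max q^*<1$, we have $R<\mathcal R(\tilde Q/S)\le R+O(\epsilon)$. We can therefore choose $s<1$ with $s=1-O(\epsilon)$ and $\mathcal R(q)=R$. Then $q-q^*=O(\epsilon)$ uniformly. Taylor expansion in (6) gives
$$D_q(\infty)-D^*=s\epsilon\int_Ewv+O(\epsilon^2)\le\epsilon ,$$
so $q$ is $\epsilon$-good.

Carleson's formula [22] states that an outer function $G$ with $|G|^2=Q$ satisfies
$$\sum_kk|G_k|^2=\frac12\iint K\,\psi\big(Q(x),Q(y)\big).$$
The function $\psi$ is convex and homogeneous of degree one, hence subadditive. By homogeneity, we may replace $Q$ by $\tilde Q$ for an upper bound. By subadditivity, $P^2$ and $E^2$ together contribute at most the first term of $C_1$ plus $O(\epsilon)$.

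The sets $P\times E$ and $E\times P$ contribute equally. On $P\times E$,
$$\psi\big(\tilde Q(x),\tilde Q(y)\big)=Q^*(x)\Big(\ell+\log\frac{Q^*(x)+\epsilon v(x)}{v(y)}\Big)+O\big(\epsilon\ell\,|x-y|\big),$$
and $K(x,y)|x-y|$ is integrable there. By dominated convergence, the total contribution of these two sets is
$$\Lambda\ell+\iint_{P\times E}K\,Q^*(x)\log\frac{Q^*(x)}{v(y)}+o(1).$$
For large $\kappa$, this integral is within $\delta$ of the second term of $C_1$. ∎

**Proof of Theorem 2:** (a) Here, $q^*=1-\theta/S$ is positive and $C^2$. Hence, $\Phi=B_{q^*}\bar F$ has a square-integrable derivative, and $\sum_a(D_{q^*}(a)-D^*)=\mathcal A_\infty(\Phi)<\infty$.

(b) Suppose not. Theorem 1 gives a $0$-good $q$, and Lemma 2 forces $q=q^*$. But $q^*$ vanishes on $E$. Thus, $B_q=0$ and $D_q\equiv\sigma^2$, a contradiction.

(c) Let $\beta=D^*+\epsilon$. By Theorem 1, $(\sigma^2-\beta)\Delta^*(R,\beta)$ is the infimum of
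$$A(q)=\sum_{a\geq 0}(D_q(a)-\beta)^+$$
over all $q$ with $\mathcal R(q)\le R$.

For the upper bound, take $q$ from Lemma 5. Then $A(q)\le\mathcal A_\infty(\Phi)$, which is $O(\ell)$ by the first claim of Lemma 3. Choose $N\ge1/\epsilon$ so large that $\mathcal A_N(\Phi)\ge\mathcal A_\infty(\Phi)-\epsilon$. Lemmas 3 and 5 give $A(q)\le\Lambda\ell+C_1-C_2+\delta+o(1)$, and $\delta$ is arbitrary.

For the lower bound, take $q$ within $\epsilon$ of the infimum. Then $A(q)=O(\ell)$, so $q$ is $\epsilon$-good. Let $N=\epsilon^{-1/2}$. Lemma 2 gives $D_q(\infty)\ge D^*$, so by (7),
$$A(q)\ge\sum_{a\ge0}r^{2a}\big(D_q(a)-\beta\big)\ge\mathcal A_N(\Phi)-N\epsilon .$$
In particular, $\mathcal A_N(\Phi)=o(N)$. Lemmas 3 and 4 now give $A(q)\ge\Lambda\ell+C_1-C_2-o(1)$. Dividing by $\sigma^2-\beta$ proves (5). ∎

In the following section, we turn from the area under the distortion curve to the curve itself.

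## V. Age-Dependent Allowable Distortion

### A. Eventual Distortion is Close to Shannon's Limit

For $\alpha\ge0$, define
$$\mathcal D(\alpha)=\sigma^2-\int_{\{x\in P:\ \tau(x)\le\alpha\}}(S-\theta),\qquad \alpha_0=\min_P\tau>0 .$$

**Theorem 3.** *Let $S$ be positive and $C^2$, and assume (T). Let $f_\epsilon$ be achievable at rate $R$, with $\inf_af_\epsilon(a)\le D^*+\epsilon$. Then, for every $\alpha\ge0$,*
$$\liminf_{\epsilon\to0}f_\epsilon\big(\lfloor\alpha\log(1/\epsilon)\rfloor\big)\ge\mathcal D(\alpha).$$
*There is one such family for which the limit exists and equals $\mathcal D(\alpha)$ for all $\alpha$ simultaneously.*

Thus, to first order, frequency $x$ reaches the receiver at age $\tau(x)\log(1/\epsilon)$. For $\alpha\le\alpha_0$, we have $\mathcal D(\alpha)=\sigma^2$, which is the distortion without any communication.

In the following lemma, we compute the limiting curve for a class of filters.

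**Lemma 6.** *Assume (T). Suppose that $q=q_\epsilon$ satisfies $Q\ge c(Q^*+\epsilon)$ for a constant $c>0$, $\|Q-Q^*\|_1\to0$, and $\int_EwQ=O(\epsilon)$. Then $D_q(\lfloor\alpha\ell\rfloor)\to\mathcal D(\alpha)$ for every $\alpha\geq0$.*

**Proof:** Fix $s>0$ and let $r^2=e^{-s/\ell}$. By (1),
$$\sum_ke^{-sk/\ell}G_k^2=\int e^{p_r*\log Q}. \tag{11}$$
Write $\log Q=\phi-\ell\,\mathbf 1_E$. On $P$, we have $\log(cQ^*)\le\phi\le\log\max S$. On $E$, we have $\log c\le\phi\le\log(1/w)+wQ/\epsilon$. Hence, $\|\phi\|_1=O(1)$ by (4).

Take a compact set $P'\subset P$ and a compact neighborhood $P''\subset P$ of it. On $P''$, we have $\phi\to\log Q^*$ in $L^1$. For $x\in P'$ and $y\notin P''$, we have $\ell\,p_r(x-y)\to sK(x,y)$ uniformly. It follows that, in $L^1(P')$,
$$p_r*\phi\to\log Q^*,\qquad \ell\,p_r*\mathbf 1_E\to s\tau .$$
The integrand in (11) is bounded by $\max S$. By Jensen's inequality, it is also at most $p_r*Q$, which tends to $Q^*$ in $L^1$. Letting $P'$ exhaust $P$, we find that (11) converges to $\int_PQ^*e^{-s\tau}$.

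The function $\tau$ is strictly convex on each arc of $P$, so its level sets are finite. The continuity theorem for Laplace transforms therefore gives
$$\|\Pi_aG\|^2\to\int_{\{\tau\le\alpha\}}Q^*\qquad\text{whenever } a/\ell\to\alpha .$$

It remains to pass from $G$ to $\Phi=UG$. Splitting $G$ at frequency $a+j$ gives
$$\|\Pi_a\Phi\|\le\|\Pi_{a+j}G\|+\sigma\sum_{|l|>j}|U_l| .$$
Since $G=\bar U\Phi$, the same inequality holds with $G$ and $\Phi$ exchanged. Taking $j=\lfloor\sqrt\ell\rfloor$ completes the proof. ∎

**Proof of Theorem 3:** By Theorem 1, there is an $\epsilon$-good $q$ with $D_q\le f_\epsilon$. Let $q'=\max\{q,(Q^*+\epsilon)/S\}$, which is at most $1$ for small $\epsilon$. Lemma 1 gives $D_{q'}\le D_q$, and Lemma 2 shows that $q'$ satisfies the hypotheses of Lemma 6. This proves the lower bound. The filters of Lemma 5 are $\epsilon$-good and also satisfy these hypotheses, so they attain it. ∎

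### B. Real-Time and Eventual Distortion for Gauss–Markov Sources

We now consider $X_t=\rho X_{t-1}+\sqrt{1-\rho^2}\,W_t$ with $|\rho|<1$. Here, $\sigma^2=1$ and $S(x)=(1-\rho^2)/|1-\rho e^{ix}|^2$. For this source, the trade-off between the two extreme ages can be solved without asymptotics.

**Theorem 4.** *Let $\beta_0,\beta_\infty\in(0,1)$. The least rate at which some achievable $f$ has $f(0)\le\beta_0$ and $\inf_af(a)\le\beta_\infty$ is $\mathcal R(q)$, where $q(x)$ is the largest root of*
$$\lambda S(x)\,q^2+\big(1+(\mu-\lambda)S(x)\big)\,q-\mu S(x)=0. \tag{12}$$
*The constants $\lambda,\mu\ge0$ are chosen so that*
$$\int S\log q\ge\log(1-\beta_0),\qquad \int Sq\ge1-\beta_\infty, \tag{13}$$
*with equality in the first constraint if $\mu>0$, and in the second if $\lambda>0$. Such constants exist.*

**Proof:** We have $F_j=\sqrt{1-\rho^2}\,\rho^j$. For $k\le0$, this gives $(B_q\bar F)_k=\sqrt{1-\rho^2}\,\rho^{-k}B_q(\rho)$. Thus, $\|\Pi_0(B_q\bar F)\|^2=B_q(\rho)^2$. Since $S$ is the Poisson kernel at $\rho$, (1) yields
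$$D_q(0)=1-\exp\int S\log q .$$
By Theorem 1, we must therefore minimize $\mathcal R(q)$ subject to (13).

This problem is convex. It has a minimizer by weak compactness and lower semicontinuity, and a constant $q$ close to $1$ is strictly feasible. Hence, Lagrange multipliers exist, and the KKT conditions are necessary and sufficient. At each frequency, the solution minimizes the strictly convex function
$$-\log(1-q)-\lambda Sq-\mu S\log q .$$
The derivative of this function, multiplied by $q(1-q)$, is the left side of (12). That polynomial is nonpositive at $0$ and equals $1$ at $1$, so the minimizer is its largest root. ∎

When $\mu=0$, (12) is reverse water-filling with $\theta=1/\lambda$. When $\lambda=0$, it gives $q=\mu S/(1+\mu S)$ and recovers the zero-delay rate $\frac12\log(\rho^2+(1-\rho^2)/\beta_0)$ of [9]. For $\rho\ne0$, these two unique optimizers differ at every positive rate. Thus, no stream is optimal at both ends, even above $R_c$.

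## VI. Numerical Results

We evaluate the formulas for the Gauss–Markov source with $0<\rho<1$. Here, $R_c=\log(1+\rho)$, and (T) holds for every $R\in(0,R_c)$. The pass band is $(-x_0,x_0)$, where $S(x_0)=\theta$. Direct integration gives
$$\tau(x)=\frac{\sin x_0}{2\pi(\cos x-\cos x_0)},\qquad \alpha_0=\frac{\cot(x_0/2)}{2\pi}.$$
The product $Q^*\tau$ is a constant multiple of $S$, so that
$$\Lambda=\frac{\rho\,\theta\sin x_0}{\pi(1-\rho^2)}\int_PS,\qquad \int_PS=\frac2\pi\arctan\Big(\frac{1+\rho}{1-\rho}\tan\frac{x_0}2\Big).$$

As an example, we take $\rho=0.9$ and $\tan(x_0/2)=5/19$. Then $R\approx0.117$ nats and $D^*\approx0.254$. The stream that is optimal in real time has distortion about $0.42$ at age zero, and improves only to about $0.31$. For streams that approach $D^*$, we have $b\approx1.47$ and $\alpha_0\approx0.605$. Asymptotically, each tenfold reduction of the excess distortion adds about $1.56$ slots to the minimum average age. At the same time, the real-time distortion tends to the full variance $1$.

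## VII. Conclusions and Discussion

We derived the trade-off between age and distortion from the source statistics and the link rate. For stationary Gaussian sources, every achievable age-dependent distortion constraint is met by one minimum-phase filter. For smooth positive spectra satisfying (T), the excess over Shannon's distortion decays exponentially in the average age, with an explicit exponent and prefactor. Making this excess small forces the receiver to remain nearly uninformed about a growing window of recent samples.

On a digital link, our achievability results need many sensors, while the lower bounds hold for any number. The exact digital trade-off for one sensor remains open. We also have not treated correlated sensors, non-Gaussian sources, or the exceptional rates at which the spectrum is tangent to the water level.
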